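\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\loss}{loss}

\title{Determinant Maximization with Several Objectives and\\ Rounding Distributional Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to choose one set of experiments that serves several determinantal objectives. Two features take this problem beyond ordinary determinant maximization: an experiment may enter two objectives, and the objectives may have very different weights. We give a deterministic polynomial-time algorithm that handles both. For real stable multi-affine polynomials $f_j$ of degrees $d_j$, it maximizes $\sum_j w_j\ln f_j$ up to an additive error $O(\sum_j w_jd_j)$, provided that the polynomials and any matroid constraints split into two families, each with disjoint supports. This error is optimal up to a constant factor unless $\mathrm{P}=\mathrm{NP}$.

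As a consequence, a most likely $d$-set under the product of two strongly Rayleigh distributions can be found deterministically within a factor $e^{O(d)}$, which solves the search version of a problem whose value Anari and Oveis Gharan showed how to estimate. We also obtain a constant-factor approximation for any weighted geometric mean of D-efficiencies on disjoint sets of candidates, under any matroid constraint. The algorithm rounds a fractional design, and one step of its analysis resembles the leverage-based core of Ruan, Yang and Zhou.
\end{abstract}

\section{Introduction}

An optimal design is usually computed as a fractional object, while the experiment that is actually run is a set. For a single linear model, the cost of passing from the first to the second is now well understood. Often, however, several models compete for the same resources, and some matter far more than others. This leads to the following question.
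\begin{quote}
\emph{Can a fractional design be rounded so that each objective is charged only for its own dimension, at its own weight?}
\end{quote}
We show that it can, whenever every experiment is subject to at most one objective or matroid from each of two families.

\paragraph{Determinant Maximization.} Given vectors $u_1,\dots,u_n\in\R^d$ and a matroid on $[n]$, the task is to find an independent set $S$ that maximizes $\det(\sum_{i\in S}u_iu_i^\top)$. This objective is $f(\one_S)$ for the real stable polynomial $f(x)=\det(\sum_ix_iu_iu_i^\top)$. Approximation within $c^d$ is NP-hard for some $c>1$, even under a cardinality constraint \cite{DEFM}. For a decade, convex programs could \emph{estimate} the optimum within $e^{O(d)}$ for matroids of rank $d$, but could not produce a set of that value \cite{NS,AO,SV,AOV}. Algorithms that find such a set appeared in 2026, first for partition matroids \cite{SunV,BX} and then for all matroids \cite{E2d,IR}.

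\paragraph{Products and Weights.} We consider two extensions. In the first, there are two stable polynomials $p=\sum_Sp_Sx^S$ and $p'=\sum_Sp'_Sx^S$ of degree $d$, and we maximize $p_Sp'_S$. An example is to select $d$ items that are diverse under two kernels, by maximizing $\det(A_S)\det(B_S)$. Anari and Oveis Gharan \cite{AO} estimate the optimum within $e^{O(d)}$, but their method does not return a set.

In the second, several laboratories share resources described by a matroid. Laboratory $j$ has its own model and an entitlement $\omega_j$, and we maximize the $\omega$-weighted geometric mean of the D-efficiencies. For one-dimensional models this contains weighted Nash social welfare, where a constant factor was obtained only in 2024 \cite{FL}, nine years after the unweighted case \cite{CG}. Weights are an obstacle for polynomial methods, because a fractional power of a polynomial is not a polynomial.

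\paragraph{Distributional Optimal Design.} Fractional designs also appear in the work of Ruan, Yang and Zhou \cite{RYZ} on batched linear bandits. They choose a distribution on each of many context sets, and measure the joint choice through a regularized information matrix. To analyze it they isolate a \emph{core}. The total leverage is bounded in terms of the dimension, so few sets can have large leverage; these are discarded, and the others admit a much finer analysis. They use the core to learn a fractional design from samples. We use a similar pruning step to round one.

\subsection{Our Contributions}

Call a polynomial together with its weight a \emph{block}. A \emph{side} is a family of blocks on disjoint sets of elements, together with a matroid on the remaining elements. Our problem has two sides and a linear cost.

\begin{description}
\item[(C1)] (Theorem~\ref{thm:main}, informally.) A deterministic polynomial-time algorithm maximizes $\sum_jw_j\ln f_j(\one_S)-c(S)$ over the sets that are independent in both matroids, up to an additive $350\sum_jw_jd_j$. The error does not depend on the number of elements or on the ranks of the matroids.
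\item[(C2)] (Theorem~\ref{thm:product}, informally.) For two homogeneous multi-affine stable polynomials of degree $d$, the largest product $p_Sp'_S$ can be found deterministically within a factor $e^{O(d)}$.
\item[(C3)] (Theorem~\ref{thm:labs}, informally.) Under any matroid constraint, the weighted geometric mean of the D-efficiencies can be approximated within an absolute constant, for all entitlements and all dimensions.
\end{description}

\begin{table}[h]
\centering\small
\caption{Approximation factors for determinantal objectives.}
\begin{tabular}{|l|l|l|}
\hline
Objective & Earlier work & This paper\\ \hline
One stable polynomial, any matroid & $e^{O(d)}$ \cite{IR} & same order\\
Product of two stable polynomials & $e^{O(d)}$, value only \cite{AO} & $e^{O(d)}$, with a set\\
Weighted mean of utilities & $O(1)$, submodular \cite{FL,FHLZ} & $O(1)$, determinantal\\ \hline
\end{tabular}
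\end{table}

The error in (C1) cannot be $o(\sum_jw_jd_j)$ unless $\mathrm{P}=\mathrm{NP}$ \cite{DEFM}. Nor can a third side be added, since three sides of linear polynomials and a large cost per element encode three-dimensional matching.

\paragraph{Comparison with \cite{IR,E2d}.} The closest work is \cite{IR}, which uses iterative rounding to maximize one homogeneous multi-affine stable polynomial over the bases of a matroid, deterministically and within $e^{O(d)}$. For one determinant, \cite{E2d} attains $e^{2d+\varepsilon}$ with randomization. We claim nothing new for a single objective, and we have not optimized our constant.

These guarantees do not cover our setting. Complementing one of two polynomials reduces (C2) to a single polynomial, but of degree $n$, which gives $e^{O(n)}$. Multiplying the polynomials in (C3) treats only equal weights. For unequal weights we know of no earlier bound of the form (C1), even for estimation. The recent samplers for common bases of two matroids \cite{OAI,CL} suggest a randomized route to (C2), so the point of (C2) is that it is deterministic. We do not resolve the extension to all completely log-concave polynomials that is raised in \cite{IR}: Lemma~\ref{lem:sparse} needs negative correlation.

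\subsection{Additional Related Works}

Nikolov \cite{Nik} gave an $e^d$-type approximation under a cardinality constraint. Brown et al.\ \cite{BLPST,BLPS} obtained $d^{O(d)}$ for all matroids by exchanges along cycles. Our relaxation is a variant of the saddle-point programs of \cite{NS,MNST}. Madan et al.\ \cite{MNST} also introduced the idea of first reducing the number of fractional variables, which they bound by $O(d^2)$. Counting tight constraints by uncrossing is the basis of iterative rounding \cite{LRS}, and moving in a subspace that avoids a few bad directions is familiar from discrepancy algorithms \cite{LM}.

\section{Technical Overview}

\paragraph{The Value of a Fractional Design.} To a block $f$ we attach a function $A(x)$ on the unit cube that equals $\ln f$ at the vertices. It is the logarithm of the expected value of $f$ under independent rounding, after a reweighting that keeps every marginal at $x$. The reweighting prevents rare, very valuable elements from inflating the expectation. In Section~\ref{sec:value} we show that a concave program finds a point where $\sum_jw_jA_j$, less the cost, is nearly as large as the optimum. It remains to walk from that point to a vertex.

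\paragraph{Half of the Directions Are Cheap.} The function $A$ can be sharply concave in some directions. We subtract from it a concave penalty of total size $O(d)$ that vanishes at the vertices. A direction is \emph{cheap} if the curvature of the penalty pays for that of $A$. In Section~\ref{sec:cheap} we prove that the cheap directions of a block contain a subspace of at least half the dimension. In the case of equality, this subspace is orthogonal to the all-ones vector. The directions along a face of a matroid polytope have the same property. Hence the two sides always share a direction, and a step along it with the correct sign does not decrease the penalized value. This argument only counts dimensions, so the weights play no role in it.

\paragraph{The Core and the Last Few Elements.} When a block has $m\gg d$ fractional elements, we discard those whose leverage exceeds about $d/m$. On the remaining core, a trace bound shows that a penalty of size $O((d^2/m)\ln(m/d))$ suffices. These sizes sum to $O(d)$ as $m$ is halved repeatedly. When $m=O(d)$ the trace bound is too weak, but we can afford a constant penalty per element. The relevant covariance matrix is then a graph Laplacian plus a nonnegative diagonal, and the larger side of a maximum cut supplies the required half.

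\section{Preliminaries}

\paragraph{Notations.} The ground set is $E$, with $|E|=n$. We write $\one_S$ for the indicator vector of $S$, and $c(S)=\sum_{i\in S}c_i$. Products and exponentials of vectors are taken coordinatewise. Under $S\sim x$, each element $i$ belongs to $S$ independently with probability $x_i$. The functions $h$, $\kl$ and $\Ent$ are the binary entropy, the binary relative entropy and the Shannon entropy, all in nats. A coordinate is \emph{fractional} if it lies in $(0,1)$.

\paragraph{Stable Polynomials.} A real polynomial is \emph{stable} if it does not vanish when all variables have positive imaginary part. Substituting a real number for a variable leaves a polynomial that is stable or zero. We use the following standard facts.

\begin{fact}[\cite{BBL,Gul}]\label{fact:stable}
(a) A stable polynomial with nonnegative coefficients is log-concave on the positive orthant.
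(b) If a random vector $X\in\{0,1\}^m$ has a stable generating polynomial, then its covariance matrix has nonpositive off-diagonal entries and nonnegative row sums.
\end{fact}

The second claim of (b) follows from the first. Indeed, $X$ extends to a longer $0/1$ vector with constant sum and a stable generating polynomial (symmetric homogenization \cite{BBL}), and the added coordinates are negatively correlated with each $X_i$.

\paragraph{The Problem.} A \emph{block} $j$ consists of a nonempty set $E_j\subseteq E$, a weight $w_j>0$, a multi-affine stable polynomial $f_j$ in the variables $E_j$ with nonnegative integer coefficients, and a number $d_j\in[1,|E_j|]$ such that
\begin{equation}\label{eq:degree}
\sum_iq_i\,\partial_if_j(q)\le d_jf_j(q)\qquad\text{for all }q\in[0,1]^{E_j}.
\end{equation}
One may always take $d_j=\max\{1,\deg f_j\}$. Each $f_j$ is given by an oracle for its values at rational points.

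An instance has two \emph{sides}. Each consists of blocks with pairwise disjoint sets $E_j$, and a matroid (given by an independence oracle) on the elements that these blocks do not cover. A set $S$ is \emph{feasible} if its intersection with the ground set of each matroid is independent. Given costs $c\in\mathbb{Q}^E$, let
\[
\Val(S)=\sum_jw_j\ln f_j(\one_{S\cap E_j})-c(S),\qquad \Delta=\sum_jw_jd_j,
\]
where $j$ ranges over the blocks of both sides and $\ln0=-\infty$. Let $\OPT$ be the largest value of a feasible set. We normalize $\max_jw_j=1$, so that $1\le\Delta\le2n$. Let $b\ge1$ be an integer with $f_j(\one)\le e^b$ and $|c_i|\le b$ for all $i,j$.

The convex hull $P$ of the feasible sets is the intersection of the two matroid polytopes, each extended by $[0,1]$ in the missing coordinates. It has a polynomial-time separation oracle \cite{Sch}.

\paragraph{Regular Instances.} An instance is \emph{$L$-regular}, for $L\ge1$, if $1\le f_j(0)\le f_j(\one)\le e^L$ and $|c_i|\le L$ for all $i,j$. Appendix~\ref{app:reg} reduces the general case to this one, with $L=\mathrm{poly}(n,b)$. We assume regularity in Sections~\ref{sec:value} and~\ref{sec:cheap}, where we fix one block and drop its index.

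\section{The Fractional Design and its Value}\label{sec:value}

For $x$ in the unit cube, define
\begin{align*}
A(x)&=\inf_{s}\Big\{\ln\Ex_{S\sim x}\big[f(\one_S)e^{-s(S)}\big]+\langle s,x\rangle\Big\},\\
R(x)&=\min_{0\le z\le L\one}\big\{\ln f(xe^{-z})+\langle z,x\rangle\big\}.
\end{align*}
We will maximize $R$ and round $A$. When $f(x)=\det(\lambda I+\sum_ix_iu_iu_i^\top)$ and the matroid selects one vector from each context set, $x$ is a sample policy in the sense of \cite{RYZ}. The variable $z$ then scales down the vectors whose leverage would exceed one.

Put $Z_i=1-x_i+x_ie^{-s_i}$ and $q_i=x_ie^{-s_i}/Z_i$. Since $f$ is multi-affine, the expectation in $A$ equals $f(q)\prod_iZ_i$. Also $\kl(x_i\|q_i)=x_is_i+\ln Z_i$. The expression being minimized in $A$ is therefore
\begin{equation}\label{eq:kl}
\ln f(q)+\sum_i\kl(x_i\|q_i).
\end{equation}
We will use the distribution
\[
\nu_q(S)=\frac{f(\one_S)}{f(q)}\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i).
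\]

\begin{lem}\label{lem:value}
(a) $A(\one_S)=\ln f(\one_S)$, and $|A(x)-A(x')|\le L\|x-x'\|_1$.
(b) $R$ is concave, and $R(\one_S)\ge\ln f(\one_S)$.
(c) $A(x)\ge R(x)-d$.
\end{lem}

\begin{proof}
(a) The expression in $A$ does not depend on $s_i$ when $x_i\in\{0,1\}$, which gives the first claim. In the remaining coordinates of $s$ it is strictly convex and coercive, and its gradient is $x-\Ex_{\nu_q}\one_S$. So at the minimizer, $\nu_q$ has mean $x$. Comparing the odds of the event $i\in S$ gives
\[
s_i=\ln\frac{f(q;\,q_i=1)}{f(q;\,q_i=0)}\in[0,L].
\]
Thus $A$ is the minimum of a smooth function over a fixed compact set, and is continuous. In the open cube the minimizer is unique. There the derivative of the logarithmic term in $x_i$ is $(\Pr_{\nu_q}[i\in S]-x_i)/(x_i(1-x_i))=0$. By the envelope theorem $\nabla A=s$, and the Lipschitz bound follows.

(b) By Fact~\ref{fact:stable}(a), $R$ is a minimum of concave functions. Multi-affinity gives $f(\one_Se^{-z})\ge e^{-z(S)}f(\one_S)$ for $z\ge0$.

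(c) Take the minimizer $s$ and the corresponding $q$. Let $z_i=\ln(x_i/q_i)=s_i+\ln Z_i\in[0,L]$ for fractional $x_i$, and $z_i=0$ otherwise. Let $z'_i=\max\{z_i-1,0\}$. Since $(1-x_i)\ln\frac{1-x_i}{1-q_i}\ge q_i-x_i\ge-x_i$ and $\kl\ge0$, we have $\kl(x_i\|q_i)\ge x_iz'_i$. Integrating \eqref{eq:degree} along a ray gives $f(y/e)\ge e^{-d}f(y)$ on the cube. Hence $f(q)\ge f(xe^{-z'}/e)\ge e^{-d}f(xe^{-z'})$. Substituting both bounds in \eqref{eq:kl} proves the claim.
\end{proof}

\paragraph{The Covariance Matrix.} From now on we substitute the integral coordinates of the current point into $f$, and regard $f$ as a polynomial in the set $F$ of fractional coordinates. This preserves stability, regularity and \eqref{eq:degree}. Let $m=|F|\ge1$.

Fix $q\in(0,1)^F$. Let $x$ and $C$ be the mean and the covariance matrix of $\one_S$ under $\nu_q$. Since $\nu_q$ has full support, $C\succ0$. Put
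\[
v_i=x_i(1-x_i),\qquad D=\diag(v),\qquad W=D-C.
\]
The generating polynomial of $\nu_q$ is
\begin{equation}\label{eq:gen}
\frac{1}{f(q)}\prod_i(1-q_i+q_it_i)\cdot f\Big(\Big(\frac{q_it_i}{1-q_i+q_it_i}\Big)_{i\in F}\Big).
\end{equation}
It is stable, because each M\"obius map in \eqref{eq:gen} preserves the upper half-plane. Set $t=e^\theta$ and differentiate the logarithm of \eqref{eq:gen} at $\theta=0$. This gives
\begin{equation}\label{eq:moments}
x_i=q_i+(1-q_i)\sigma_i,\qquad W_{ik}=K_{ik}\ \ (i\ne k),\qquad W_{ii}=0,
\end{equation}
where
\[
\sigma_i=q_i\,\partial_i\ln f(q),\qquad K_{ik}=-q_i(1-q_i)\,q_k(1-q_k)\,\partial_i\partial_k\ln f(q).
\]
We call $\sigma_i\in[0,1)$ the \emph{leverage} of $i$. By \eqref{eq:degree}, Fact~\ref{fact:stable}(a) and multi-affinity, respectively,
\begin{equation}\label{eq:K}
\sum_i\sigma_i\le d,\qquad K\succeq0,\qquad K_{ii}=(x_i-q_i)^2.
\end{equation}

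The second-order cost of a direction $\tau\in\R^F$ is
\[
\loss(\tau)=\tau^\top C^{-1}\tau-\tau^\top D^{-1}\tau.
\]
The matrix $C$ may have exponentially small eigenvalues, so we need a version of Taylor's formula whose remainder depends only on the direction used.

\begin{lem}\label{lem:step}
Suppose that $x\in[\eta/2,1-\eta/2]^F$, $\|\tau\|_2\le1$ and $\|C^{-1}\tau\|_\infty\le48/\eta$, where $0<\eta<1$. Then for $|t|\le\eta/(100n)$,
\[
A(x+t\tau)\ge A(x)+t\langle\logit x-\logit q,\tau\rangle-\frac{t^2}{2}\loss(\tau)-O\big((n|t|/\eta)^3\big).
\]
\end{lem}

\begin{proof}
For every distribution $\nu'$ with mean $x'\in(0,1)^F$, the Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
A(x')\ge\Ex_{\nu'}\ln f(\one_S)+\Ent(\nu')-\sum_ih(x'_i).
\end{equation}
Equality holds for $\nu'=\nu_q$ and $x'=x$, as one sees by taking $s=\logit x-\logit q$.

Let $Y(S)=\langle C^{-1}\tau,\one_S-x\rangle$, so that $|tY|\le48n|t|/\eta<1/2$. Then $\nu'=(1+tY)\nu_q$ is a distribution with mean $x+t\tau$. From $(1+y)\ln(1+y)\le y+y^2/2+|y|^3$ for $|y|\le1/2$, we get
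\[
\mathrm{KL}(\nu'\|\nu_q)\le\frac{t^2}{2}\tau^\top C^{-1}\tau+O\big((n|t|/\eta)^3\big).
\]
Up to a constant, $\ln\nu_q(S)=\ln f(\one_S)+\langle\logit q,\one_S\rangle$. Passing from $\nu_q$ to $\nu'$ therefore changes the sum of the first two terms on the right of \eqref{eq:gibbs} by $-t\langle\logit q,\tau\rangle-\mathrm{KL}(\nu'\|\nu_q)$. The last term changes by
\[
t\langle\logit x,\tau\rangle+\frac{t^2}{2}\tau^\top D^{-1}\tau+O(|t|^3/\eta^2).
\]
Adding the two changes proves the lemma.
\end{proof}

\section{Cheap Directions: the Core and the Maximum Cut}\label{sec:cheap}

\begin{defn}[Large subspaces]
Let $F$ be nonempty. A subspace $T\subseteq\R^F$ is \emph{large} if $\dim T>|F|/2$, or if $\dim T=|F|/2$ and $T\perp\one$.
\end{defn}

A direct sum of large subspaces on disjoint sets of coordinates is large. Moreover, \emph{two large subspaces of $\R^F$ have a common nonzero vector}. Indeed, either their dimensions sum to more than $|F|$, or they sum to $|F|$ and both subspaces lie in the hyperplane $\one^\perp$.

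\begin{lem}\label{lem:matroid}
Let $x$ lie in the independence polytope of a matroid, and let $F\ne\emptyset$ be its set of fractional coordinates. The directions of the minimal face containing $x$ form a large subspace of $\R^F$.
\end{lem}

\begin{proof}
By uncrossing, the tight rank constraints are spanned by a chain of tight sets \cite{LRS}. Intersect the successive differences of this chain with $F$, and discard the empty intersections. We obtain disjoint sets $Q_1,\dots,Q_r$, and the directions of the face are those with $\tau(Q_k)=0$ for all $k$. Each $x(Q_k)$ is an integer, so $|Q_k|\ge2$. Hence $r\le|F|/2$, with equality only if the sets cover $F$, in which case every direction is orthogonal to $\one$.
\end{proof}

We next prove the analogue for blocks. The penalty depends on the number $m$ of fractional coordinates in the block.

\begin{defn}[Levels and penalties]\label{def:pen}
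A block is \emph{sparse} if $m<40d$, and its penalty function is then $\varphi=5h$. Otherwise there is a unique $a\in\{2^{-k}/10:k=0,1,\dots\}$ with $4d/a\le m<8d/a$. The block is then \emph{at level $a$}, and its penalty function is
\[
\varphi(y)=40a^2\big(\ln(1+y/a)-y\ln(1+1/a)\big).
\]
The \emph{penalty} of the block is $\sum_i\varphi(x_i)$.
\end{defn}

Each $\varphi$ is concave and nonnegative on $[0,1]$, and vanishes at $0$ and $1$. The penalty is at most $320\,da\ln(1+1/a)$ at level $a$, and at most $200\,d\ln2$ in the sparse case. Since $\ln(1+10\cdot2^k)\le\ln11+k\ln2$, the sum of all these bounds is at most
\begin{equation}\label{eq:budget}
(64\ln22+200\ln2)\,d<337\,d.
\end{equation}

\begin{thm}\label{thm:half}
For every $q\in(0,1)^F$ there is a large subspace $T\subseteq\R^F$ such that every $\tau\in T$ satisfies
\begin{equation}\label{eq:cheap}
\loss(\tau)\le-\sum_i\varphi''(x_i)\tau_i^2\qquad\text{and}\qquad\|C^{-1}\tau\|_\infty\le\frac{12\|\tau\|_2}{\min_iv_i}.
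\end{equation}
For rational $q$, a rational basis of $T$ can be computed in polynomial time.
\end{thm}

The theorem is the union of the two lemmas below. In both proofs the subspace comes from a subspace on which an explicit rational quadratic form is nonnegative. Symmetric Gaussian elimination finds such a subspace of maximum dimension, which gives the computational claim.

\subsection{Many Fractional Elements: the Core}

\begin{lem}\label{lem:dense}
Theorem~\ref{thm:half} holds for a block at level $a$.
\end{lem}

\begin{proof}
Put $\rho_i=a/(a+x_i)$. Then
\begin{equation}\label{eq:rho}
-\varphi''(x_i)=40\rho_i^2,\qquad\rho_i^2v_i\le\frac{a^2x_i}{(a+x_i)^2}\le\frac a4\le\frac1{40}.
\end{equation}

\emph{Step I: Finding the core.} Let $I=\{i:\sigma_i\le a\}$. By \eqref{eq:K}, $|F\setminus I|<d/a\le m/4$. By \eqref{eq:moments}, $\sigma_i\le x_i$ and $1-x_i=(1-q_i)(1-\sigma_i)$. For $i\in I$ it follows that
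\[
x_i-q_i=(1-x_i)\frac{\sigma_i}{1-\sigma_i}\le(1-x_i)\frac{\min\{a,x_i\}}{1-a}\le\frac{2\rho_iv_i}{1-a}.
\]
As $a\le1/10$, this gives $K_{ii}\le5\rho_i^2v_i^2$.

\emph{Step II: Counting directions.} The matrix $(K_{ik}/(\rho_iv_i\rho_kv_k))_{i,k\in I}$ is positive semi-definite and has trace at most $5m$. Fewer than $m/4$ of its eigenvalues exceed $20$. Hence there is a subspace $U$ of vectors supported on $I$, with $\dim U>m/2$, such that
\begin{equation}\label{eq:U}
\delta^\top W\delta\le\delta^\top K\delta\le20\sum_i\rho_i^2v_i^2\delta_i^2\qquad(\delta\in U).
\end{equation}
Let $T=CU$. It is large, because $C$ is invertible.

\emph{Step III: Bounding the loss.} Let $\delta\in U$, $\tau=C\delta$ and $y=W\delta=D\delta-\tau$. Then
\[
\loss(\tau)=\tau^\top D^{-1}y=\delta^\top W\delta-y^\top D^{-1}y.
\]
Since $v_i\delta_i=\tau_i+y_i$, inequalities \eqref{eq:U} and \eqref{eq:rho} give
\[
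\delta^\top W\delta\le40\sum_i\rho_i^2\tau_i^2+40\sum_i\rho_i^2y_i^2\le40\sum_i\rho_i^2\tau_i^2+y^\top D^{-1}y.
\]
This is the first part of \eqref{eq:cheap}. The same two inequalities give $\delta^\top W\delta\le\frac12\delta^\top D\delta$. Thus $\delta^\top\tau\ge\frac12\delta^\top D\delta$, and $\|\delta\|_2\le2\|\tau\|_2/\min_iv_i$.
\end{proof}

\subsection{Few Fractional Elements: the Maximum Cut}

\begin{lem}\label{lem:sparse}
Theorem~\ref{thm:half} holds for a sparse block.
\end{lem}

\begin{proof}
Write $W(i,Q)=\sum_{k\in Q}W_{ik}$. By Fact~\ref{fact:stable}(b), $W_{ik}\ge0$ and $g_i:=v_i-W(i,F)\ge0$. Thus
\[
C=\Lambda+\diag(g),
\]
where $\Lambda$ is the Laplacian of the graph with edge weights $W$.

\emph{Step I: Choosing half of the coordinates.} Let $G=\{i:g_i\ge v_i/2\}$. Let $(F_1,F_2)$ be a maximum-weight cut of the graph induced on $F\setminus G$, with $|F_1|\ge|F_2|$. Every $i\in F_1$ has $W(i,F_1)\le W(i,F_2)$, so
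\begin{equation}\label{eq:cut}
v_i\le2W(i,F)\le4W(i,F_2)+2W(i,G).
\end{equation}
For $\delta$ supported on $G\cup F_1$, put
\[
\mathcal E_1=\sum_{i\in F_1}W(i,F_2)\delta_i^2,\qquad
\mathcal E_2=\sum_{i\in F_1,\,k\in G}W_{ik}(\delta_i-\delta_k)^2,\qquad
\mathcal E_3=\sum_{k\in G}g_k\delta_k^2.
\]
Then $\delta^\top C\delta\ge\mathcal E_1+\mathcal E_2+\mathcal E_3$. For $k\in G$ we have $W(k,F)\le g_k$ and $v_k\le2g_k$. Hence
\[
\sum_{i\in F_1}W(i,G)\delta_i^2\le2\mathcal E_2+2\mathcal E_3,\qquad\sum_{k\in G}v_k\delta_k^2\le2\mathcal E_3.
\]
Together with \eqref{eq:cut}, this yields $\delta^\top D\delta\le4\mathcal E_1+4\mathcal E_2+6\mathcal E_3\le6\,\delta^\top C\delta$. If $G=\emptyset$, it yields the stronger bound $\delta^\top D\delta\le4\mathcal E_1\le4\,\delta^\top\Lambda\delta$.

Let $B=C$ if $G\ne\emptyset$, and $B=\Lambda$ otherwise. Let $U$ be a subspace of maximum dimension on which $6B-D$ is nonnegative. We have shown that $\dim U\ge|G|+|F_1|$. (The cut serves only to prove this bound and is never computed.) Put $T=BU$. Since $B$ is injective on $U$, we have $\dim T>m/2$ if $G\ne\emptyset$. If $G=\emptyset$, then $\dim T\ge m/2$ and $T\perp\one$. In both cases $T$ is large.

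\emph{Step II: Bounding the loss.} Let $\delta\in U$, $\tau=B\delta$ and $Q=\delta^\top B\delta$. As $C\succeq B\succeq0$,
\[
\tau^\top C^{-1}\tau=\max_y\{2\delta^\top By-y^\top Cy\}\le\max_y\{2\delta^\top By-y^\top By\}=Q.
\]
By Cauchy--Schwarz, $Q^2\le(\delta^\top D\delta)(\tau^\top D^{-1}\tau)\le6Q\,\tau^\top D^{-1}\tau$. Therefore $\loss(\tau)\le5\,\tau^\top D^{-1}\tau$. This is the first part of \eqref{eq:cheap}, because $-\varphi''(x_i)=5/v_i$.

Next, $\delta^\top D\delta\le6\,\delta^\top\tau$ gives $\|\delta\|_2\le6\|\tau\|_2/\min_iv_i$. If $B=C$, we are done. If $B=\Lambda$, then $C^{-1}\tau=\delta-C^{-1}\diag(g)\delta$. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse, and $C\one=g$. So $C^{-1}\diag(g)$ is row-stochastic, and $\|C^{-1}\tau\|_\infty\le2\|\delta\|_\infty$.
\end{proof}

\section{Putting Everything Together: the Rounding Algorithm}

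\begin{thm}\label{thm:main}
There is a deterministic algorithm that returns a feasible set $S$ with
\[
\Val(S)\ge\OPT-350\sum_jw_jd_j.
\]
Its running time is polynomial in $n$, $b$ and the encoding length of the numbers $w_j,d_j,c_i$.
\end{thm}

On $L$-regular instances we use Algorithm~\ref{alg:round}. Its parameters $\eta\gg t_0\gg\zeta$ are inverse polynomials in $nL$, and are fixed in this order in the proof. We write $F_j$ for the fractional coordinates of block $j$, and $\varphi_j$ for its current penalty function. The analysis follows the potential
\[
\Phi(x)=\sum_jw_j\Big(A_j(x)-\sum_{i\in E_j}\varphi_j(x_i)\Big)-\langle c,x\rangle-\frac1n\sum_ix_i(1-x_i).
\]
The last term is included so that every full step makes measurable progress.

\begin{algorithm}[t]
\caption{\textsc{CoreRounding}}\label{alg:round}
Find $x\in P$ that maximizes $\sum_jw_jR_j(x)-\langle c,x\rangle$ up to an additive $1$\;
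\While{$x$ is not integral}{
\eIf{some fractional $x_i$ is within $\eta$ of a value $\beta\in\{0,1\}$}{
(\emph{Snap.}) Write $x$ as a convex combination of vertices of $P$, keep those whose $i$-th coordinate is $\beta$, and renormalize\;
}{
For each $j$ with $F_j\ne\emptyset$, find a rational $q^j$ such that the mean $x^j$ of $\nu_{q^j}$ satisfies $\|x^j-x_{F_j}\|_1\le\zeta$, and compute $T_j$ by Theorem~\ref{thm:half}\;
Find a direction $\tau$ of the minimal face of $P$ containing $x$, with $\frac12\le\|\tau\|_2\le1$ and $\tau_{F_j}\in T_j$ for all these $j$\label{line:dir}\;
Choose the sign of $\tau$ so that the number $\alpha$ in \eqref{eq:alpha} is at least $-\zeta$\;
(\emph{Move.}) Set $x\gets x+t\tau$ for the largest $t\le t_0$ with $x+t\tau\in P$\;
}}
\KwRet{the set $S$ with $x=\one_S$}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reg}, it suffices to achieve the error $342\Delta$ on regular instances. Appendix~\ref{app:impl} explains how each line of the algorithm is carried out.

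\emph{Step I: The starting point.} By Lemma~\ref{lem:value}(b), the concave program has value at least $\OPT$. By Lemma~\ref{lem:value}(c), the starting point satisfies
\begin{equation}\label{eq:start}
\sum_jw_jA_j(x)-\langle c,x\rangle-\frac1n\sum_ix_i(1-x_i)\ge\OPT-\Delta-\frac54.
\end{equation}

\emph{Step II: Changes of level.} Both kinds of step stay in the minimal face containing $x$. Integral coordinates therefore remain integral, and each block enters each level, and the sparse case, at most once. When a block changes its penalty function, removing the old penalty can only increase $\Phi$. By \eqref{eq:budget}, introducing the new penalties, including the initial ones, costs at most $337\Delta$ in total.

\emph{Step III: Snaps.} In a snap we have $x=(1-\theta)x'+\theta x''$ with $\theta\le\eta$, where $x'$ is the new point. So each coordinate changes by at most $\eta$, and one more coordinate becomes integral. Each penalty function varies by $O(\sqrt\eta)$ on an interval of length $\eta$, and each element lies in at most two blocks. By Lemma~\ref{lem:value}(a), the at most $n$ snaps decrease $\Phi$ by $O(n^2L\sqrt\eta)$ in total, apart from the changes counted in Step II. We choose $\eta\le1/4$ so that this is at most $1$.

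\emph{Step IV: Moves.} Let $F$ be the set of all fractional coordinates. On each side, $F$ is partitioned among the blocks and the matroid. By Theorem~\ref{thm:half} and Lemma~\ref{lem:matroid}, the directions allowed by that side form a large subspace of $\R^F$. The two subspaces share a nonzero vector, so Line~\ref{line:dir} succeeds.

All fractional coordinates lie in $(\eta,1-\eta)$. We take $\zeta\le\eta/2$ and $t_0\le\eta/(100n)$, so a move changes no set $F_j$. The coordinate variances under $\nu_{q^j}$ are at least $\eta/4$. By the second part of \eqref{eq:cheap}, Lemma~\ref{lem:step} applies at $x^j$ in the direction $\tau_{F_j}$.

Write $U_j=A_j-\sum_i\varphi_j$, and let
\[
\alpha_j=\sum_{i\in F_j}\big(\logit x^j_i-\logit q^j_i-\varphi_j'(x^j_i)\big)\tau_i.
\]
We expand $\varphi_j$ by Taylor's formula, using $|\varphi_j'''|=O(\eta^{-2})$ on $[\eta/4,1-\eta/4]$. By the first part of \eqref{eq:cheap}, the second-order terms have a nonnegative sum. Hence
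\[
U_j(x^j+t\tau_{F_j})-U_j(x^j)\ge t\alpha_j-O\big((nt/\eta)^3\big)\qquad(0\le t\le t_0).
\]
On $[\eta/4,1-\eta/4]^{F_j}$ the function $U_j$ is $O(L+1/\eta)$-Lipschitz for the $\ell_1$ norm. Replacing $x^j$ by $x_{F_j}$ thus costs $O((L+1/\eta)\zeta)$. Put
\begin{equation}\label{eq:alpha}
\alpha=\sum_jw_j\alpha_j-\langle c,\tau\rangle-\frac1n\sum_i(1-2x_i)\tau_i.
\end{equation}
Summing over the at most $2n$ blocks, and using $\alpha\ge-\zeta$ and $\|\tau\|_2\ge1/2$, we obtain
\[
\Phi(x+t\tau)-\Phi(x)\ge\frac{t^2}{4n}-O\big(n^4t^3/\eta^3\big)-O\big(n(L+1/\eta)\zeta\big).
\]
Choose $t_0$ so that the cubic term is at most $t^2/(8n)$ for all $t\le t_0$. Then choose $\zeta$ so that the last term is at most $t_0^2/(16n)$.

A move with $t=t_0$ now increases $\Phi$ by at least $t_0^2/(16n)$. A move with $t<t_0$ lowers the dimension of the minimal face, so there are at most $n$ such moves, and together they decrease $\Phi$ by less than $1$.

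\emph{Step V: Conclusion.} We always have $\Phi\le3nL$, and $\OPT\ge\Val(\emptyset)\ge0$. By Steps I--IV, the number of moves is $O(n^2L/t_0^2)$. At the end $x=\one_S$ for a feasible set $S$, and $\Phi(x)=\Val(S)$. Adding the losses to \eqref{eq:start} gives
\[
\Val(S)\ge\OPT-338\Delta-\frac{13}{4}\ge\OPT-342\Delta.\qedhere
\]
\end{proof}

\section{Applications}

\subsection{Products of Two Strongly Rayleigh Distributions}

\begin{thm}\label{thm:product}
Let $p=\sum_Sp_Sx^S$ and $p'=\sum_Sp'_Sx^S$ be homogeneous multi-affine stable polynomials of degree $d\ge1$, with nonnegative integer coefficients and $p(\one),p'(\one)\le e^b$. In deterministic time $\mathrm{poly}(n,b)$ one can find a set $S$ of size $d$ with
\[
p_Sp'_S\ge e^{-700d}\max_{|T|=d}p_Tp'_T.
\]
\end{thm}

\begin{proof}
We may assume that the maximum is positive, and so at least $1$. Put one polynomial on each side, with weight $1$. Give every element the cost $\gamma=2b+700d+1$. Then $\OPT\ge-\gamma d$, and Theorem~\ref{thm:main} returns $S$ with $\Val(S)\ge\OPT-700d$. This value is finite, so $|S|\ge d$. A larger set has value at most $2b-\gamma(d+1)<-\gamma d-700d$, so $|S|=d$. Finally, every set $T$ of size $d$ has $\Val(T)=\ln(p_Tp'_T)-\gamma d$.
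\end{proof}

For a positive semi-definite matrix $A$, the polynomial $\sum_{|S|=d}\det(A_S)x^S$ is stable or zero \cite{BBL}. Up to sign it is a coefficient of the characteristic polynomial of $\diag(x)A$, so it can be evaluated efficiently. Theorem~\ref{thm:product} therefore approximates $\max_{|S|=d}\det(A_S)\det(B_S)$ within $e^{O(d)}$ for rational kernels $A$ and $B$.

\subsection{Weighted Designs under a Matroid Constraint}

\begin{thm}\label{thm:labs}
Let $E$ be the disjoint union of sets $E_j$, and let a matroid on $E$ be given. Suppose that laboratory $j$ has rational vectors $u_i\in\R^{r_j}$ for $i\in E_j$, a rational matrix $M_j\succeq0$, and a rational entitlement $\omega_j>0$, where $\sum_j\omega_j=1$. A deterministic polynomial-time algorithm finds an independent set $S$ that maximizes
\[
\prod_j\det\Big(M_j+\sum_{i\in S\cap E_j}u_iu_i^\top\Big)^{\omega_j/r_j}
\]
within the factor $e^{350}$.
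\end{thm}

\begin{proof}
Each polynomial $f_j(x)=\det(M_j+\sum_ix_iu_iu_i^\top)$ is multi-affine, has nonnegative coefficients, and is stable or zero \cite{BBL}. If one of them is zero, every set is optimal. Otherwise we clear denominators, and put these polynomials on one side and the matroid on the other. Take $d_j\le r_j$ and $w_j=\omega_j/r_j$, so that $\sum_jw_jd_j\le1$. Normalizing the weights scales the objective and the error alike, and Theorem~\ref{thm:main} applies.
\end{proof}

These utilities need not be submodular: when $M_j=0$, they vanish on all sets of fewer than $r_j$ vectors. So Theorem~\ref{thm:labs} is not covered by the results for submodular valuations \cite{FHLZ}.

\begin{thebibliography}{99}\small
\bibitem{AO} N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. STOC, 2017.
\bibitem{AOV} N. Anari, S. Oveis Gharan and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. FOCS, 2018.
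\bibitem{BX} N. Bansal and Y. Xu. Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103, 2026.
\bibitem{BBL} J. Borcea, P. Br\"and\'en and T. Liggett. Negative dependence and the geometry of polynomials. J. Amer. Math. Soc., 2009.
\bibitem{BLPS} A. Brown, A. Laddha, M. Pittu and M. Singh. Efficient determinant maximization for all matroids. arXiv:2211.10507, 2022.
\bibitem{BLPST} A. Brown, A. Laddha, M. Pittu, M. Singh and P. Tetali. Determinant maximization via matroid intersection algorithms. FOCS, 2022.
\bibitem{CL} X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
\bibitem{CG} R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. STOC, 2015.
\bibitem{DEFM} M. Di Summa, F. Eisenbrand, Y. Faenza and C. Moldenhauer. On largest volume simplices and sub-determinants. SODA, 2015.
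\bibitem{FHLZ} Y. Feng, Y. Hu, S. Li and R. Zhang. Constant approximation for weighted Nash social welfare with submodular valuations. STOC, 2025.
\bibitem{FL} Y. Feng and S. Li. A note on approximating weighted Nash social welfare with additive valuations. ICALP, 2024.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Gul} O. G\"uler. Hyperbolic polynomials and interior point methods for convex programming. Math. Oper. Res., 1997.
\bibitem{LRS} L. C. Lau, R. Ravi and M. Singh. \emph{Iterative Methods in Combinatorial Optimization}. Cambridge University Press, 2011.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS, 2012.
\bibitem{MNST} V. Madan, A. Nikolov, M. Singh and U. Tantipongpipat. Maximizing determinants under matroid constraints. FOCS, 2020.
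\bibitem{Nik} A. Nikolov. Randomized rounding for the largest simplex problem. STOC, 2015.
\bibitem{NS} A. Nikolov and M. Singh. Maximizing determinants under partition constraints. STOC, 2016.
\bibitem{OAI} OpenAI. Approximate counting of common bases of two matroids. Preprint, 2026.
\bibitem{RYZ} Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021. arXiv:2007.01980.
\bibitem{Sch} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SV} D. Straszak and N. Vishnoi. Real stable polynomials and matroids: optimization and counting. STOC, 2017.
\bibitem{SunV} Y. Sun and J. Vondr\'ak. Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407, 2026.
\bibitem{IR} Iterative rounding for determinant maximization and real stable polynomials. arXiv:2612.11506, 2026.
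\bibitem{E2d} An $e^{2d}$-approximation algorithm for determinant maximization under matroid constraints. arXiv:2612.36209, 2026.
\end{thebibliography}

\appendix

\section{Technical Lemmas}

\subsection{Reduction to Regular Instances}\label{app:reg}

\begin{lem}\label{lem:reg}
An algorithm with error $342\Delta$ on $L$-regular instances, whose running time is polynomial in $n$, $L$ and the encoding length, implies Theorem~\ref{thm:main}.
\end{lem}

\begin{proof}
If $\OPT=-\infty$, any feasible set will do. Otherwise $\OPT\ge-nb$, because the coefficients are integers. Raise every weight below $w_0=1/(200nb)$ to $w_0$. This increases $\Delta$ and every finite value by at most $0.01$.

Next replace $f_j$ by $\tilde f_j(x)=f_j(\varepsilon\one+(1-\varepsilon)x)$, where $1/\varepsilon$ is an integer. This preserves stability, multi-affinity and \eqref{eq:degree}. On the cube we have $f_j\le\tilde f_j\le f_j+n\varepsilon e^b$, and $\tilde f_j(0)\ge\varepsilon^n$. Multiplying $\tilde f_j$ by $\varepsilon^{-n}$ only shifts the objective, and gives a regular instance with $L=b+n\ln(1/\varepsilon)$. Choose $\ln(1/\varepsilon)=\mathrm{poly}(n,b)$ so large that
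\[
2n^2\varepsilon e^b\le0.01\qquad\text{and}\qquad w_0\ln(n\varepsilon e^b)+3nb<-nb-700n.
\]
Let $\widetilde{\Val}\ge\Val$ be the modified objective, without the shift. The algorithm returns $S$ with $\widetilde{\Val}(S)\ge\OPT-346\Delta\ge-nb-700n$. By the second condition on $\varepsilon$, no $f_j$ vanishes at $S$. By the first, $\Val(S)\ge\widetilde{\Val}(S)-0.02\ge\OPT-350\Delta$.
\end{proof}

\subsection{Implementation of Algorithm~\ref{alg:round}}\label{app:impl}

\paragraph{The concave program.} Derivatives of a multi-affine polynomial are differences of its values, so the oracle provides them exactly. The minimization defining $R_j$ is a convex problem on a box, and $R_j$ is $(e^L+L)$-Lipschitz in each coordinate. The ellipsoid method therefore evaluates $R_j$ to any precision, and solves the concave program over $P$, in polynomial time \cite{GLS}.

\paragraph{The vectors $q^j$.} The function of $s$ in the definition of $A_j$ is convex, has Hessian at most $nI$, and has a minimizer in $[0,L]^{F_j}$. Its gradient is the difference between $x_{F_j}$ and the mean of $\nu_q$. Gradient descent brings its $\ell_1$ norm below $\zeta/2$ in $\mathrm{poly}(n,L,1/\zeta)$ steps. We then round $q$ to a number of bits that is a fixed polynomial in $nL$. The quantities in \eqref{eq:moments} and the subspaces $T_j$ are computed exactly from the rounded $q$. It suffices to compute $\alpha$ to within $\zeta$.

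\paragraph{Operations on $P$.} With a separation oracle one can compute, in polynomial time, the affine hull of the minimal face containing a point, the longest feasible step in a direction, and a decomposition of a point into affinely independent vertices \cite{GLS}. The directions of a face are defined by $0/1$ equations. So $\tau$ can be chosen with a polynomial encoding length that does not depend on the length of $x$. Each move or snap then adds only polynomially many bits to the common denominator of $x$. Since the number of steps is polynomial, so is the total running time.

\end{document}
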